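# AN EXACT SOLVABILITY CRITERION FOR CAPUTO INITIAL VALUE PROBLEMS OF ORDER AT MOST ONE ON CLOSED CONVEX SETS AND CONES OF FUZZY NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0<q\le 1$, let $\omega$ be a concave modulus of continuity and let $C$ be a nonempty closed convex subset of a real Banach space. We prove that the Caputo initial value problem of order $q$ is locally solvable for every continuous $C$-valued right-hand side with modulus $\omega$ in the state variable if and only if $C$ is locally compact or $\int_0^1 (u/\omega(u))^{1/q}\,du/u=\infty$. When both conditions fail, a single bounded autonomous right-hand side with modulus $\omega$ has no solution from any point of a prescribed countable set. The criterion applies to every closed convex cone of fuzzy numbers with the supremum metric. The main tool is a decreasing sequence of Lipschitz contractible sets that escapes to infinity inside an $\ell_1$-bounded part of $c_0$.

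*Key words and phrases.* Fuzzy numbers, Caputo derivative, Peano theorem, Osgood condition, convex sets, Lipschitz contractibility.

2020 *Mathematics Subject Classification.* Primary: 34A08. Secondary: 34A07, 34G20, 47H10.

## 1. Introduction

A fuzzy differential equation can be regarded as an equation in a Banach space whose right-hand side is confined to a closed convex cone. Existence theorems in this setting usually assume either compactness, as in Peano's theorem, or a good modulus of continuity, as in the theorems of Picard and Osgood.

Some such assumption is needed. Dieudonné [3] showed that Peano's theorem fails in $c_0$, and Godunov [5] showed that it fails in every infinite-dimensional Banach space. Hájek and Johanis [7] constructed continuous autonomous equations with no solutions at all in spaces with an infinite-dimensional separable quotient. Shkarin [12] obtained such equations with any prescribed non-Osgood modulus, provided that the space has a complemented infinite-dimensional subspace with an unconditional basis. These results concern equations of order one whose right-hand side may point in any direction.

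For cones of fuzzy numbers, Kaleva [8] stated that Peano's theorem holds exactly in the locally compact case. El Mfadel, Melliani and Elomari [4] stated the same for Caputo equations. The space of all fuzzy numbers is not locally compact, so these statements leave a basic question open: *how regular must the right-hand side be when local compactness is missing?*

We answer this question for the problem
$$\begin{cases}{}^cD^qx(t)=f(t,x(t)), & t\in J=[0,T],\\ x(0)=x_0,\end{cases}\tag{1.1}$$
where $0<q\le1$ and $f$ takes its values in a given closed convex set $C$. If $C$ is not locally compact, we show that a concave modulus $\omega$ guarantees local existence if and only if
$$\int_0^1\Big(\frac{u}{\omega(u)}\Big)^{1/q}\frac{du}{u}=\infty. \tag{$O_q$}$$
Thus the threshold depends on the order, but not on the space or on the shape of $C$.

For $q=1$, condition $(O_q)$ is Osgood's condition. For Abel kernels it is the criterion of Gripenberg [6] (see also [2]) for uniqueness in scalar Volterra equations. Its sufficiency for existence follows by standard arguments, and related theorems with Kamke functions are given in [10]. Our contribution is its necessity, for every order in $(0,1]$ and every closed convex set that is not locally compact. The closest earlier result is Shkarin's. In his setting he excludes solutions from all initial points. In ours, we exclude them from a prescribed countable set, and from all points in the case of the full space of fuzzy numbers.

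The constructions in [7, 12] use basis projections, subtraction and rescaling, and these operations do not preserve a general convex set. We work only with convex combinations of a fixed sequence. The difficulty is that such combinations may spread over many terms and so lose their noncompactness. We overcome it in Lemma 3.1, which builds on a theorem of Lin and Sternfeld [9].

Section 2 contains the definitions and auxiliary results. In Section 3 we state and prove the criterion. Two examples are given in Section 4, and Section 5 lists some remaining questions.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $0<q\le1$, $\mathbb N=\{1,2,\dots\}$ and $u^+=\max\{u,0\}$. We put
$$\kappa(t)=\frac{t^{q-1}}{\Gamma(q)},\qquad I^qg(t)=\int_0^t\kappa(t-s)g(s)\,ds .$$

**Definition 2.1.** A *local solution* of (1.1) is a continuous function $x$ on some interval $[0,\delta]$, $\delta>0$, such that
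$$x(t)=x_0+I^q[f(\cdot,x(\cdot))](t).\tag{2.1}$$

For continuous $f$ this is equivalent to the differential formulation; see [10, Theorem 9].

**Definition 2.2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A map $f$ *has modulus* $\omega$ if $\|f(t,x)-f(t,y)\|\le\omega(\|x-y\|)$ for all $t,x,y$.

By concavity, $u/\omega(u)$ is nondecreasing and
$$\omega(a)\min\{1,h/a\}\le\omega(h),\qquad a>0,\ h\ge0.\tag{2.2}$$
In particular, $(O_q)$ holds if and only if $\sum_k\lambda_k=\infty$, where $\lambda_k=(2^{-k}/\omega(2^{-k}))^{1/q}$.

**Definition 2.3.** We denote by $E^n$ the set of normal, fuzzy convex, upper semicontinuous and compactly supported functions $u:\mathbb R^n\to[0,1]$. It carries the metric $D(u,v)=\sup_\alpha d_H([u]^\alpha,[v]^\alpha)$, where $[u]^\alpha$ are the $\alpha$-cuts and $d_H$ is the Hausdorff distance.

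**Theorem 2.1** ([8, 11])**.** *There is an isometry of $E^n$ onto a closed convex cone in a real Banach space which preserves sums, multiplication by nonnegative numbers, and integrals.*

We identify $E^n$ with this cone, so Definition 2.1 covers fuzzy equations.

**Theorem 2.2** ([9])**.** *If a convex subset $\Delta$ of a normed space is not totally bounded, then there is a Lipschitz map $U:\Delta\to\Delta$ with $\inf_{\xi\in\Delta}\|U\xi-\xi\|>0$.*

**Theorem 2.3** ([1, Theorem 1.5.6])**.** *Let $S\subset X$ be bounded, and suppose that $0$ is not in its norm closure. Then $S$ contains no basic sequence if and only if its weak closure is weakly compact and does not contain $0$.*

### 2.1. Auxiliary lemmas

The first two lemmas are forms of Gripenberg's criterion. We prove them in the form in which they will be used.

**Lemma 2.1.** *Assume $(O_q)$. If $u\ge0$ is bounded and measurable on $J$ and $u\le I^q\omega(u)$, then $u=0$.*

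*Proof.* The function $w=I^q\omega(u)$ is continuous, $w(0)=0$ and $u\le w$. Suppose that $w\not\equiv0$. For large $k$, let $t_k$ be the first time at which $w=2^{-k}$. Since $\kappa$ is nonincreasing,
$$2^{-k}=w(t_k)\le w(t_{k+1})+\omega(2^{-k})\frac{(t_k-t_{k+1})^q}{\Gamma(q+1)}.$$
Hence $t_k-t_{k+1}\ge(\Gamma(q+1)/2)^{1/q}\lambda_k$, which contradicts $\sum\lambda_k=\infty$. □

**Lemma 2.2.** *Assume that $(O_q)$ fails, and let $L,\tau,\varepsilon>0$. There is a smooth function $b\ge0$, $b\not\equiv0$, with compact support in $(\tau,2\tau)$, such that*
$$Lb\le\omega(I^qb),\qquad |b|,\ |b'|,\ |b''|\le\varepsilon .$$

*Proof.* Put $\ell_k=(2L\Gamma(q+1))^{1/q}\lambda_k$ and $t_k=\frac32\tau+\sum_{j\ge k}\ell_j$. Choose $k_0$ with $t_{k_0}<2\tau$. Let $b=\omega(2^{-k-1})/L$ on $(t_{k+1},t_k]$ for $k\ge k_0$, and $b=0$ elsewhere. Then
$$I^qb(t_k)\ge\frac{\omega(2^{-k})\,\ell_k^q}{2L\Gamma(q+1)}=2^{-k}.$$
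Both $b$ and $I^qb$ are nondecreasing up to time $t_{k_0}$. So $I^qb\ge2^{-k-1}$ on $(t_{k+1},t_k]$, and $Lb\le\omega(I^qb)$ everywhere.

Convolution with a narrow nonnegative mollifier commutes with $I^q$, and it preserves this inequality by Jensen's inequality. Multiplication of $b$ by a constant in $(0,1]$ also preserves it, by concavity. These two operations give the required function. □

**Lemma 2.3.** *Let $C\subset X$ be closed, convex and not locally compact. There are $v\in C$, $e^*\in X^*$ and bounded sequences $(d_n)\subset X$, $(d_n^*)\subset X^*$ such that*
$$v+d_n\in C,\quad e^*(v)=1,\quad e^*(d_n)=d_n^*(v)=0,\quad d_n^*(d_m)=\delta_{nm}.$$

*Proof.* The set $C$ contains a bounded uniformly separated sequence $(w_n)$. If this sequence is relatively weakly compact, let $w\in C$ be one of its weak cluster points. Otherwise take any $w\in C$. After discarding at most one term, $\inf\|w_n-w\|>0$. By Theorem 2.3, the set $\{w_n-w\}$ contains a basic sequence $(u_n)_{n\ge0}$.

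Choose $v\ne0$ among $w$ and $w+u_0/2$, and put $d_n=u_n/2$ for $n\geq1$. By convexity, $v$ and $v+d_n$ lie in $C$. The closed spans of the tails of a basic sequence have intersection $\{0\}$. After passing to a tail, we may therefore assume that $v\notin\overline{\operatorname{span}}\{d_n\}$, and the Hahn–Banach theorem gives $e^*$.

The coefficient functionals of $(d_n)$ are uniformly bounded. Let $\varphi_n$ be norm-preserving extensions of them to $X$, and put $d_n^*=\varphi_n-\varphi_n(v)e^*$. □

## 3. The Fractional Initial Value Problem on a Convex Set

Let $C\subset X$ be nonempty, closed and convex. Let $\Omega\subset X$ be a nonempty closed set with $\Omega+sC\subset\Omega$ for all $s\ge0$. The main cases are $\Omega=X$, and $\Omega=C$ when $C$ is a cone.

**Theorem 3.1.** *Let $0<q\le1$ and let $\omega$ be a modulus. The following statements are equivalent.*

(a) *Problem* (1.1) *has a local solution for every $x_0\in\Omega$ and every continuous $f:J\times\Omega\to C$ with modulus $\omega$.*

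(b) *There is $x_0\in\Omega$ such that* (1.1) *has a local solution for every bounded autonomous $f:\Omega\to C$ with modulus $\omega$.*

(c) *The set $C$ is locally compact, or $(O_q)$ holds.*

*If* (c) *fails, then for every countable set $A\subset X$ there is a bounded autonomous $f:X\to C$ with modulus $\omega$ such that* (1.1) *has no local solution for any $x_0\in A$.*

When $X$ is separable, $A$ may be dense. Taking $\Omega=C=K$ gives the fuzzy case.

**Corollary 3.1.** *Let $K\subset E^n$ be a nonempty closed set, stable under addition and multiplication by nonnegative numbers. Let $0<q\le 1$ and let $\omega$ be a modulus. Problem* (1.1) *has a local solution for every $x_0\in K$ and every continuous $f:J\times K\to K$ with modulus $\omega$ if and only if $K$ is locally compact or $(O_q)$ holds.*

*Remark* 3.1. In [4] the integral equation is written with the generalized Hukuhara difference. This also allows the alternative $x_0=x(t)+(-1)I^qf$. For $x_0=0$ that alternative forces both terms to be crisp, and it reduces to (2.1). So the nonexistence part of Corollary 3.1 holds for that notion of solution too.

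The proof has three stages. We first construct Lipschitz maps $G_m$ that have no approximate backward orbit. We then build a model equation whose solutions would produce such an orbit. Finally we transfer the model to $C$.

### 3.1. Lipschitz maps without backward orbits

In this subsection, distances are taken in the supremum norm unless $\|\cdot\|_1$ is written. A set $Y$ is *Lipschitz contractible* if there is a Lipschitz map $h:Y\times[0,1]\to Y$ such that $h(\cdot,0)$ is the identity and $h(\cdot,1)$ is constant.

**Lemma 3.1.** *There are a countable set $\Lambda$, a number $B\ge1$ and nonempty subsets $Y_1\supset Y_2\supset\cdots$ of*
$$P=\{y\in\ell_1(\Lambda):\ y\ge0,\ \|y\|_1\le B\}$$
*such that:*

(a) *no $z\in c_0(\Lambda)$ satisfies $\operatorname{dist}(z,Y_j)<1/4$ for all $j$;*

(b) *every $Y_j$ is Lipschitz contractible.*

A point of $Y_j$ will consist of a point of a simplex and boundedly many weighted particles on half-lines, at least one of them beyond position $j$. When the point of the simplex moves along a fixed point free map, the old particles fade out and new ones slide in from position $0$. This erases the old positions without increasing the bound on the number of particles.

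*Proof.* **Step 1: the weights.** Let $\Delta=\{\xi\in c_0:\xi\ge0,\ \|\xi\|_1\le1\}$. Take $U$ from Theorem 2.2 and put $V=U-\mathrm{id}$. Then $V$ is $L$-Lipschitz for some $L$, and for some $c>0$,
$$c\le\|V(\xi)\|_\infty\le1,\qquad\|V(\xi)\|_1\le2 .$$
Let $\nu=12L/c^2+6/c$ and $\mathcal I=\mathbb N\times\{\pm1\}\times\mathbb Z$. For $i=(n,\sigma,k)\in\mathcal I$ define
$$\alpha_i(\xi)=\sigma\nu\xi_n-k,\qquad g_i(\xi)=\min\Big\{3,\ \frac{6\sigma V_n(\xi)}{c}-3\Big\},\qquad w_i=(g_i-\alpha_i^+)^+ .$$
These functions are Lipschitz uniformly in $i$, and $0\le w_i\le3$. Call $i$ *active at* $\xi$ if $\alpha_i(\xi)\ge0$ and $w_i(\xi)>0$. Write $\xi^s=\xi+sV(\xi)\in\Delta$ for $0\le s\le1$. We need three properties.

(P1) *At most $12/c$ indices are active at $\xi$.* An active index satisfies $\sigma V_n(\xi)>c/2$ and $0\le\alpha_i(\xi)<3$. This leaves at most $4/c$ pairs $(n,\sigma)$ and three values of $k$ for each pair.

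(P2) *Some index satisfies $\alpha_i(\xi)\ge1$ and $w_i(\xi)\ge1$.* Choose $(n,\sigma)$ with $\sigma V_n(\xi)\ge c$, so that $g_i(\xi)=3$. Then choose $k$ with $1\le\alpha_i(\xi)<2$.

(P3) *If $i$ is active at $\xi$, then $\alpha_i(\xi^s)\ge0$, $w_i(\xi^s)\le w_i(\xi)$ and $w_i(\xi^1)=0$.* Indeed,
$$\alpha_i(\xi^s)\ge\alpha_i(\xi)+s\nu c/2,\qquad g_i(\xi^s)\le g_i(\xi)+6Ls/c .$$
By the choice of $\nu$, this gives $g_i(\xi^s)-\alpha_i(\xi^s)\le w_i(\xi)-3s$.

**Step 2: a ray.** Define $\gamma:[0,\infty)\to\Delta$ by $\gamma(r)_l=(1-|r-l|)^+$, $l\in\mathbb N$. Then $\gamma(0)=0$ and
$$\tfrac13\min\{1,|r-r'|\}\le\|\gamma(r)-\gamma(r')\|_\infty\le\min\{1,|r-r'|\}.\tag{3.1}$$
The upper bound is clear. For the lower bound, let $r<r'$, let $d$ be the middle term, and choose $l$ with $l-1<r'\le l$. If $r\ge l-1$, the $l$-th coordinate gives $d\ge r'-r$. Otherwise put $p=\min\{1,l-1-r\}$ and $p'=r'-l+1$. The coordinates $l$ and $l-1$ give $d\ge p'$ and $d\ge|p-p'|$. Hence $\min\{1,r'-r\}\le p+p'\le3d$.

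**Step 3: the sets.** Let $\Lambda=\mathbb N\sqcup(\mathcal I\times\mathbb N)$. For $\xi\in\Delta$ and $r\in[0,\infty)^{\mathcal I}$ put
$$\Phi(\xi,r)=\Big(\xi,\ \big(w_i(\xi)\gamma(r_i)\big)_{i\in\mathcal I}\Big).$$
Let $Y_j$ be the set of points $\Phi(\xi,r)$ such that
$$r_i\ge j\alpha_i(\xi)\ \text{ if $i$ is active at $\xi$},\qquad r_i=0\ \text{ otherwise}.\tag{3.2}$$
Since $\gamma$ is injective, a point of $Y_j$ determines the pair $(\xi,r)$ satisfying (3.2). The sets $Y_j$ decrease, and by (P1) they lie in $P$ with $B=1+36/c$.

By (P2), every point of $Y_j$ has a coordinate $(i,l)$ with $l\ge j$ and value at least $1/2$. A vector at distance less than $1/4$ from every $Y_j$ therefore has infinitely many coordinates larger than $1/4$. This proves (a).

**Step 4: the homotopy.** Fix $j$. For $y=\Phi(\xi,r)$ satisfying (3.2), put
$$H(y,s)=\Phi(\xi^s,r^s),\qquad r_i^s=\max\{r_i,\ j\alpha_i(\xi^s)^+\}.$$
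Suppose that $i$ is not active at $\xi^s$. Then either $w_i(\xi^s)=0$, or $\alpha_i(\xi^s)<0$. In the second case $i$ is not active at $\xi$, by (P3), and so $r_i^s=0$. In both cases the $i$-th block of $H(y,s)$ vanishes. It follows that $H(y,s)\in Y_j$ and $H(y,0)=y$.

Let $\Psi(\xi)=\Phi\big(\xi,(j\alpha_i(\xi)^+)_i\big)$. This is a Lipschitz map from $\Delta$ into $Y_j$. For each $i$, either $r_i=0$ or, by (P3), $w_i(\xi^1)=0$. Hence $H(y,1)=\Psi(\xi^1)$. Following $H$ by the homotopy $s\mapsto\Psi((1-s)\xi^1)$ contracts $Y_j$ to $\Psi(0)$.

It remains to check that $H$ is Lipschitz. It is clearly Lipschitz in $s$, uniformly in $y$. Let $y'=\Phi(\xi',r')\in Y_j$ and $\delta=\|y-y'\|_\infty$. Then $\|\xi^s-(\xi')^s\|_\infty\le(1+L)\delta$. With $\beta=j\alpha_i(\xi^s)^+$, the $i$-th blocks of $H(y,s)$ and $H(y',s)$ differ by at most
$$c_j\delta+w_i(\xi^s)\,\big\|\gamma(\max\{r_i,\beta\})-\gamma(\max\{r_i',\beta\})\big\|_\infty ,$$
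where $c_j$ does not depend on $i,y,y',s$. The second term vanishes if $r_i=r_i'=0$. Otherwise, exchanging $y$ and $y'$ if necessary, we may assume that $i$ is active at $\xi$. By (P3) and (3.1), the second term is then at most
$$3w_i(\xi)\|\gamma(r_i)-\gamma(r_i')\|_\infty\le3\big(\delta+|w_i(\xi)-w_i(\xi')|\big).$$
This is at most a fixed multiple of $\delta$, which proves (b). □

We shall need a way of returning to $P$ that is Lipschitz for the $\ell_1$-norm. For $y\in\ell_\infty(\Lambda)$ put
$$\lambda(y)=\inf\{\lambda\ge0:\|(y-\lambda)^+\|_1\le B\},\qquad R(y)=(y-\lambda(y))^+ .$$
The infimum is attained, by monotone convergence, and $\lambda$ is $1$-Lipschitz. Thus $R$ is a $2$-Lipschitz retraction onto $P$.

For $\eta>0$ let $\psi_\eta(u)=\min\{u,2(u-\eta)^+\}$, $u\ge0$. This function vanishes on $[0,\eta]$ and equals $u$ for $u\ge2\eta$. Let $\Pi_\eta=\psi_\eta\circ R$, with $\psi_\eta$ acting coordinatewise. A point of $P$ has at most $B/\eta$ coordinates larger than $\eta$. Therefore $\Pi_\eta:\ell_\infty(\Lambda)\to(P,\|\cdot\|_1)$ is Lipschitz. Moreover, $\|\Pi_\eta y-Ry\|_\infty\le\eta$.

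**Lemma 3.2.** *There are Lipschitz maps $G_m:\ell_\infty(\Lambda)\to(P,\|\cdot\|_1)$ and numbers $\varepsilon_m\in(0,1]$ such that no sequence $(z_m)$ in $P$ satisfies*
$$\|z_m-G_m(z_{m+1})\|_\infty\le\varepsilon_m\quad\text{for all }m\in\mathbb N.\tag{3.3}$$

*Proof.* We first show that, given $m$ and $\varepsilon>0$, there are a Lipschitz map $G:\ell_\infty(\Lambda)\to(P,\|\cdot\|_1)$ and $\delta\in(0,\varepsilon]$ such that
$$\operatorname{dist}(Gy,Y_m)\le\varepsilon\ \text{ for all }y,\qquad\|Gy-y\|_\infty\le\varepsilon\ \text{ if }\operatorname{dist}(y,Y_m)\le\delta.\tag{3.4}$$

Let $h$ be a Lipschitz contraction of $Y_m$ to a point $y_*$. It remains Lipschitz when we set $h=y_*$ on $\ell_\infty(\Lambda)\times\{1\}$. Applying McShane's extension formula in each coordinate, we extend it to an $M$-Lipschitz map $\ell_\infty(\Lambda)\times[0,1]\to\ell_\infty(\Lambda)$, for some $M\geq1$. Put
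$$g(y)=h\big(y,\ \min\{1,\ 4M\operatorname{dist}(y,Y_m)/\varepsilon\}\big).$$
The map $g$ is Lipschitz and is the identity on $Y_m$. It equals $y_*$ when $\operatorname{dist}(y,Y_m)\ge\varepsilon/(4M)$, so $\operatorname{dist}(g(y),Y_m)\le\varepsilon/4$ for all $y$.

Then $G=\Pi_{\varepsilon/2}\circ g$ satisfies the first condition in (3.4). We also have $\|Gy-y\|_\infty\le\varepsilon/2$ on $Y_m$. Since $G$ is Lipschitz, the second condition holds for small $\delta$.

Start with $\varepsilon_1=1$. Given $\varepsilon_m$, choose $G_m$ and $\delta_m$ as in (3.4), and put $\varepsilon_{m+1}=\delta_m/2$. Suppose that (3.3) holds. Then $\operatorname{dist}(z_m,Y_m)\le2\varepsilon_m$ for every $m$. Since $Y_{m+1}\subset Y_m$, we get $\operatorname{dist}(z_{m+1},Y_m)\le\delta_m$, and therefore $\|z_m-z_{m+1}\|_\infty\le2\varepsilon_m$.

As $\sum\varepsilon_m<\infty$, the sequence converges to some $z\in c_0(\Lambda)$. This limit has distance zero from every $Y_j$, contrary to Lemma 3.1(a). □

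### 3.2. A model equation

Let $\Theta=\mathbb N\times\Lambda$. We write $\xi\in\ell_\infty(\Theta)$ as a sequence of blocks $\xi^{(m)}\in\ell_\infty(\Lambda)$.

**Proposition 3.1.** *Assume that $(O_q)$ fails. There is a map $F:[0,\infty)\times\ell_\infty(\Theta)\to\ell_1(\Theta)$ with $F\ge0$, $\|F\|_1\le1$ and*
$$\|F(t,\xi)-F(t',\xi')\|_1\le\omega(\|\xi-\xi'\|_\infty)+(1+2B)|t-t'|,\tag{3.5}$$
*such that $\xi=I^q[F(\cdot,\xi(\cdot))]$ has no continuous solution on any interval $[0,\delta]$, $\delta>0$.*

As in Godunov's construction [5], the field acts on time intervals that accumulate at $0$. On the $m$-th interval it amplifies block $m+1$ and writes the image of that block under $G_m$ into block $m$. Long pauses between the intervals control the memory of the fractional integral.

*Proof.* **Step 1: definition.** Condition $(O_q)$ also fails for the modulus $\min\{\omega(u),\sqrt u\}$. So we may assume that $\omega(u)\le\sqrt u$. Let $M_m\ge1$ be a Lipschitz constant of $G_m$, and put
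$$\eta_m=\frac{\varepsilon_m}{4M_m},\qquad\tau_1=\frac12,\qquad\tau_{m+1}=\frac{\eta_m\tau_m}{2B},\qquad J_m=[\tau_m,2\tau_m].$$
The intervals $J_m$ are disjoint.

For $y\in\ell_\infty(\Lambda)$, let $W_m(y)\in\ell_1(\Theta)$ have block $m$ equal to $G_m(y)$, block $m+1$ equal to $\Pi_{\eta_m}(y)$, and all other blocks zero. Then $\|W_m\|_1\le2B$. Let $L_m\ge4B$ be a Lipschitz constant of $W_m$.

By Lemma 2.2, choose a smooth nonzero $b_m\ge0$, supported in the interior of $J_m$, with
$$L_mb_m\le\omega(I^qb_m),\qquad|b_m|,\ |b_m'|,\ |b_m''|\le\frac1{2B}.$$
The function $a_m=I^q(b_m+b_{m+1})$ is positive on $J_m$. Let $\chi$ act coordinatewise by $u\mapsto\min\{u^+,B\}$. Define
$$F(t,\xi)=b_m(t)\,W_m\Big(\chi\big(\xi^{(m+1)}/a_m(t)\big)\Big)\quad\text{for }t\in J_m,$$
and $F=0$ at all other times. Clearly $F\ge0$ and $\|F\|_1\le1$.

**Step 2: regularity.** Let $t\in J_m$ and $h=\|\xi-\xi'\|_\infty$. By (2.2),
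$$\|F(t,\xi)-F(t,\xi')\|_1\le L_mb_m\min\{1,h/a_m\}\le\omega(a_m)\min\{1,h/a_m\}\le\omega(h).$$

Extended by zero to negative times, $a_m$ is smooth and nonnegative on $\mathbb R$. It satisfies $|a_m''|=|I^q(b_m''+b_{m+1}'')|\le1/\Gamma(q+1)\le2$. Hence $0\le a_m(t)+sa_m'(t)+s^2$ for all real $s$, which gives $|a_m'|\le2\sqrt{a_m}$.

Each coordinate of $\chi(\xi^{(m+1)}/a_m(t))$ changes with speed at most $B|a_m'|/a_m$. So on $J_m$ the speed of $F(\cdot,\xi)$ is at most
$$2B|b_m'|+L_mb_m\frac{B|a_m'|}{a_m}\le1+2B\frac{\omega(a_m)}{\sqrt{a_m}}\le1+2B .$$
Since $F$ vanishes at the endpoints of the intervals $J_m$ and outside them, (3.5) follows.

**Step 3: the averages.** Suppose that $\xi$ is a solution on $[0,\delta]$, and choose $m_0$ with $2\tau_{m_0}\le\delta$. For $m\ge m_0$ and $t\in J_m$ put
$$y_m(t)=\frac{\xi^{(m+1)}(t)}{a_m(t)},\qquad v_m(t)=G_m(\chi y_m(t)),\qquad z_m=\frac{\int_{J_m}b_mv_m}{\int_{J_m}b_m}\in P .$$

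Block $m+1$ of $F$ vanishes outside $J_{m+1}\cup J_m$. For $t\in J_m$, the equation for this block therefore reads
$$y_m(t)=(1-\rho(t))\,\tilde z(t)+\int_{\tau_m}^t\Pi_{\eta_m}(\chi y_m(s))\,\mu_t(ds).\tag{3.6}$$
Here $\mu_t(ds)=\kappa(t-s)b_m(s)\,ds/a_m(t)$ has total mass $\rho(t)<1$, and
$$\tilde z(t)=\frac{\int_{J_{m+1}}\kappa(t-s)b_{m+1}(s)v_{m+1}(s)\,ds}{\int_{J_{m+1}}\kappa(t-s)b_{m+1}(s)\,ds}\in P .$$
By (3.6) and convexity, $y_m(t)\in P$. So the integrand in (3.6) is simply $\psi_{\eta_m}(y_m(s))$.

Put $\theta=\eta_m/B$. For $s\in J_{m+1}$ and $t\in J_m$ we have $s\le\theta t$, and hence
$$\kappa(t)\le\kappa(t-s)\le\frac{\kappa(t)}{1-\theta}.$$
Thus the probability measure defining $\tilde z(t)$ is at least $1-\theta$ times the one defining $z_{m+1}$. It follows that $\tilde z(t)\in(1-\theta)z_{m+1}+\theta P$, so
$$\|\tilde z(t)-z_{m+1}\|_\infty\le\eta_m.\tag{3.7}$$

**Step 4: a maximum principle.** We claim that
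$$\|y_m(t)-z_{m+1}\|_\infty\le4\eta_m,\qquad t\in J_m.\tag{3.8}$$
Fix a coordinate. Let $u(t)$ and $\zeta$ be the values of $y_m(t)$ and $z_{m+1}$ in that coordinate, and write $\eta=\eta_m$.

At a maximum point $t$ of $u$ on $J_m$, relations (3.6), (3.7) and $\psi_\eta(u)\le u$ give
$$u(t)\le(1-\rho(t))(\zeta+\eta)+\rho(t)u(t).$$
Since $\rho(t)<1$, we obtain $u\le\zeta+\eta$ on $J_m$.

If $\zeta<4\eta$, then $u\ge0>\zeta-4\eta$. Suppose that $\zeta\ge4\eta$, so that $u(\tau_m)\ge3\eta$. On any interval $[\tau_m,t']$ on which $u\ge2\eta$, we have $\psi_\eta(u)=u$. The same argument at a minimum point then gives $u\ge\zeta-\eta\ge3\eta$ on that interval. By continuity, $u$ never falls to $2\eta$, and $u\ge\zeta-\eta$ on all of $J_m$. This proves (3.8).

By (3.8), $\|v_m(t)-G_m(z_{m+1})\|_\infty\le4M_m\eta_m=\varepsilon_m$ on $J_m$. Averaging gives the inequality in (3.3) for all $m\ge m_0$. For $m<m_0$, define $z_m=G_m(z_{m+1})$ recursively. The resulting sequence contradicts Lemma 3.2. □

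### 3.3. Proof of Theorem 3.1

The implication (a)⇒(b) is trivial.

**Proof of (c)⇒(a).** For a continuous $C$-valued function $g$ we have
$$x_0+I^qg(t)\in x_0+\frac{t^q}{\Gamma(q+1)}\,C\subset\Omega .$$

Suppose first that $C$ is locally compact. A homothety centered in $C$ maps any bounded part of $C$ into a compact neighborhood, so bounded closed subsets of $C$ are compact. Near $(0,x_0)$, the values of $f$ therefore lie in a compact convex set $C_0\subset C$. By the Arzelà–Ascoli theorem, the closure of
$$\{x_0+I^qg:\ g:[0,\delta]\to C_0\text{ continuous}\}$$
is compact and convex. For small $\delta$, the operator in (2.1) maps it continuously into itself. Schauder's theorem gives a solution.

Suppose next that $(O_q)$ holds. Let $x^{[0]}\equiv x_0$ and $x^{[n+1]}=x_0+I^qf(\cdot,x^{[n]})$. For some $c$ we have $\|f(t,x)\|\le c(1+\|x-x_0\|)$. By induction, $1+\|x^{[n]}(t)-x_0\|\le E_q(ct^q)$, where $E_q$ is the Mittag-Leffler function. The function
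$$u(t)=\lim_{N\to\infty}\ \sup_{m,n\ge N}\|x^{[m]}(t)-x^{[n]}(t)\|$$
is bounded and measurable, and dominated convergence gives $u\le I^q\omega(u)$. By Lemma 2.1, $u=0$. So the iterates converge pointwise and boundedly. Their limit satisfies (2.1) on $J$ and is therefore continuous.

**Proof of the last assertion, and hence of (b)⇒(c).** Suppose that (c) fails, and let $A\subset\{x_p:p\in\mathbb N\}$. Index the sequences of Lemma 2.3 by $\mathbb N\times\Theta$, and define
$$S_p:\ell_1(\Theta)\to X,\quad S_p\xi=\sum_{\iota\in\Theta}\xi_\iota\,d_{p,\iota},\qquad\qquad Q_p:X\to\ell_\infty(\Theta),\quad Q_px=(d^*_{p,\iota}(x))_{\iota\in\Theta}.$$
These operators are uniformly bounded. They satisfy $Q_pS_{p'}\xi=\delta_{pp'}\xi$, $Q_pv=0$ and $e^*S_p=0$.

We use $e^*$ as a clock, as in [12] and [7, Lemma 3]. The function $\vartheta(\tau)=\min\{1,\Gamma(q+1)\tau^+\}^{1/q}$ is bounded and Lipschitz. For $0<\epsilon\le1$ put $\epsilon_p=2^{-p}\epsilon$ and
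$$f(x)=v+\sum_{p=1}^\infty\epsilon_p\,S_pF\Big(\vartheta\big(\epsilon_pe^*(x-x_p)\big),\ Q_p(x-x_p)\Big).$$

Since $F\ge0$ and $\|F\|_1\le1$, each value of $f$ is a countable convex combination of $v$ and the points $v+d_{p,\iota}$. So $f$ is bounded and takes its values in $C$. By (3.5) and (2.2),
$$\|f(x)-f(x')\|\le c\,\epsilon\,\omega(\|x-x'\|),$$
where $c$ does not depend on $\epsilon$. We fix $\epsilon$ so that $c\epsilon\le1$.

Suppose that $x$ is a local solution with $x(0)=x_p$. Since $e^*\circ f\equiv1$, we have $e^*(x(t)-x_p)=t^q/\Gamma(q+1)$. Put $\beta=\epsilon_p^{1/q}$ and $\zeta(t)=Q_p(x(t)-x_p)$. Applying $Q_p$ to (2.1), we obtain for small $t$
$$\zeta(t)=\beta^q\int_0^t\kappa(t-s)F(\beta s,\zeta(s))\,ds .$$
Then $\xi(t)=\zeta(t/\beta)$ solves $\xi=I^q[F(\cdot,\xi(\cdot))]$ near $0$. This contradicts Proposition 3.1. □

*Remark* 3.2. A map with modulus $\omega$ satisfies $\alpha_K(f(S))\le\omega(\alpha_K(S))$ for bounded sets $S$, where $\alpha_K$ is the Kuratowski measure of noncompactness. Consequently, in existence theorems such as [10, Theorem 14], the Kamke function cannot be replaced by any modulus that violates $(O_q)$. This remains true if the values of $f$ are confined to any given closed convex set that is not locally compact.

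## 4. Illustrative Examples

*Example* 4.1. For $\beta>0$ let $\omega_\beta(u)=u\log^\beta(e^{1+\beta}/u)$ on $(0,1]$, with $\omega_\beta(0)=0$ and $\omega_\beta$ constant on $[1,\infty)$. This is a modulus, and it satisfies $(O_q)$ exactly when $\beta\le q$. Thus a log-Lipschitz right-hand side ($\beta=1$) always gives a solution for $q=1$. For each $q<1$, it can fail to do so on every closed convex set that is not locally compact.

One such set is $\{u\in E^1:\operatorname{diam}[u]^0\le m\}$, $m>0$. Indeed, fix $0<\varepsilon\le m$. For $0<a<1$, let $u_a$ have cuts $[0,\varepsilon]$ for $\alpha\le a$ and $\{0\}$ for $\alpha>a$. These fuzzy numbers are at distance $\varepsilon$ from $0$ and from each other. So this set is not locally compact, contrary to what is stated in [4, Example 4.1].

*Example* 4.2. On the whole space $E^n$, an adaptation of Dieudonné's example [3] excludes all initial values at once. Assume that $(O_q)$ fails. For $u\in E^n$ put
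$$r_u(\alpha)=\max_{x\in[u]^\alpha}x_1-\max_{x\in[u]^1}x_1 .$$
This function is nonnegative, nonincreasing, left-continuous on $(0,1]$ and right-continuous at $0$. In particular, $r_u(\alpha)\to0$ as $\alpha\uparrow1$. Define $f:E^n\to E^n$ by
$$[f(u)]^\alpha=\Big[0,\ \tfrac12\omega(r_u(\alpha))+1-\alpha\Big]\times\{0\}^{n-1}.$$
Since $|r_u-r_v|\le2D(u,v)$, the map $f$ has modulus $\omega$.

Suppose that $x$ satisfies (2.1) on $[0,\delta]$, with an arbitrary initial value. For fixed $\alpha<1$, the map $u\mapsto r_u(\alpha)$ is additive, positively homogeneous and Lipschitz. So $y(t)=r_{x(t)}(\alpha)$ satisfies
$$y=y(0)+I^q\big(\tfrac12\omega(y)+1-\alpha\big).$$

Take $b$ from Lemma 2.2 with $L=2$ and $\tau=\delta/2$. Then $y>0=I^qb$ on $(0,\delta/2]$. At a first positive time $t$ with $y(t)=I^qb(t)$, we would have
$$y(t)>I^q\big[\tfrac12\omega(I^qb)\big](t)\ge I^qb(t),$$
which is impossible. Hence $r_{x(\delta)}(\alpha)>I^qb(\delta)>0$ for all $\alpha<1$. This contradicts $r_{x(\delta)}(\alpha)\to0$. So the equation has no local solution, in the sense of Definition 2.1, from any point of $E^n$.

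## 5. Conclusion and Future Works

For $0<q\le1$, we have determined all pairs consisting of a closed convex set of values and a concave modulus for which the Caputo initial value problem is always locally solvable. Either the set is locally compact or the modulus satisfies $(O_q)$. No weaker geometric property of the set makes up for a worse modulus.

Two questions remain. We do not know whether the countable set in Theorem 3.1 can be replaced by all of $C$ for every closed convex cone $C$ that is not locally compact. This is possible for $E^n$, by Example 4.2, and for $q=1$ in the spaces treated in [12]. It would also be of interest to find the threshold for more general memory kernels, such as those of distributed order, for which the scaling used above is not available.

## References

[1] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Graduate Texts in Mathematics **233**, Springer, New York, 2006.

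[2] P. J. Bushell and W. Okrasiński, *Nonlinear Volterra integral equations with convolution kernel*, J. London Math. Soc. (2) **41** (1990), 503–510.

[3] J. Dieudonné, *Deux exemples singuliers d'équations différentielles*, Acta Sci. Math. (Szeged) **12B** (1950), 38–40.

[4] A. El Mfadel, S. Melliani and M. Elomari, *On the initial value problem for fuzzy nonlinear fractional differential equations*, Kragujevac J. Math. **48**(4) (2024), 547–554.

[5] A. N. Godunov, *Peano's theorem in Banach spaces*, Funct. Anal. Appl. **9** (1975), 53–55.

[6] G. Gripenberg, *Unique solutions of some Volterra integral equations*, Math. Scand. **48** (1981), 59–67.

[7] P. Hájek and M. Johanis, *On Peano's theorem in Banach spaces*, J. Differential Equations **249** (2010), 3342–3351.

[8] O. Kaleva, *The Cauchy problem for fuzzy differential equations*, Fuzzy Sets and Systems **35** (1990), 389–396.

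[9] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93** (1985), 633–639.

[10] D. Oberta, *On the existence of solutions of fractional differential equations in Banach spaces*, arXiv:2511.01944, 2025.

[11] M. L. Puri and D. A. Ralescu, *Differentials of fuzzy functions*, J. Math. Anal. Appl. **91** (1983), 552–558.

[12] S. Shkarin, *On Osgood theorem in Banach spaces*, Math. Nachr. **257** (2003), 87–98.
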